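# Optimal convergence orders of quasi-interpolation with random sampling centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a function of Hölder smoothness $s$ in $d$ variables can be recovered from its values at $N$ random centers by a quotient of two $k$-fold Monte Carlo sums with arbitrary kernels. We prove that the optimal order $N^{-s/d}$ is attainable if and only if $k\ge\binom{\lceil s\rceil-1+d}{d}$, the size of the linear system solved by moving least squares. Below this threshold, every choice of kernels loses a power of $N$. For $s>1$ and $k\le d-2$, the best order is exactly $N^{-\frac sd(1-\theta^k)}$ with $\theta=\frac{2s-2}{2s-2+d}$, and an explicit multiscale formula attains it. For $d\ge3$ we also find the exponents for $k=d-1$ and for $k=d$, where the law changes. This gives the exponent for every $k$ when $s\le2$ and $d\ge3$.

**Keywords.** Stochastic quasi-interpolation; random sampling; Shepard's method; moving least squares; lower bounds.

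## 1. Introduction

Quasi-interpolation turns data into an approximant by an explicit formula, with no linear system to solve [3]. For random centers, the formula usually comes from Monte Carlo discretization of a convolution; see e.g. [6], [7], [16], [17]. In particular, Gao, Hu, Sun and Zhou [6] study the Shepard-type [14] quotient

$$
Q_h^rf(x)=\frac{\sum_{i=1}^N\psi_h(x-X_i)f(X_i)}{\sum_{i=1}^N\psi_h(x-X_i)},\qquad \psi_h=h^{-d}\psi(\cdot/h). \tag{1.1}
$$

Here $X_1,\dots,X_N$ are independent with law $\mu$ on a convex body $\Omega\subset\mathbb R^d$. For Hölder smoothness $s\le1$ and $p\le 2$, they obtain the mean $L^p$-order $N^{-s/(2s+d)}$. Their simulations converge faster.

The data themselves allow the order $N^{-s/d}$, which is reached by moving least squares [9]; see also [18]. That method solves, at each point, a linear system of size

$$
M=\binom{m+d}{d},\qquad m=\lceil s\rceil-1.
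$$

Can a better kernel, or a few correction steps, give the same order without this system? If not, how much is lost?

In this paper we treat these questions for all formulas

$$
Qf(x)=\frac{\sum_{|S|\le k}\sum_{i\in S}a_{S,i}(x,X_S)\,f(X_i)}{\sum_{|S|\le k}b_S(x,X_S)}. \tag{1.2}
$$

Here $S$ runs over subsets of $\{1,\dots,N\}$, $X_S=(X_i)_{i\in S}$, and $a_{S,i},b_S$ are real Borel functions. They may be signed or unbounded, and may depend on $N$, $s$ and $\mu$. We call $Q$ a quasi-interpolant of **depth $k$**. Monte Carlo discretization of a quotient of two $k$-fold kernel integrals gives such a formula.

Formula (1.1) has depth one for every kernel, and a linear combination of $k$ such formulas has depth $k$. Moving least squares with a prescribed weight function has depth $M$, by Cramer's rule and the Cauchy–Binet formula.

Let $e_{N,k}$ be the smallest worst-case mean $L^p$-error at depth $k$, where $1\le p<\infty$; see (2.1). Our first main result (Theorem 3.1) is that, for all $s>0$ and $d\ge1$,

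$$
e_{N,k}\asymp N^{-s/d}\quad\Longleftrightarrow\quad k\ge M. \tag{1.3}
$$

No polynomial reproduction, locality or stability is assumed. Next, let $s>1$ and put

$$
\theta=\frac{2s-2}{2s-2+d},\qquad \theta_*=\frac{\lambda}{\lambda+d},\qquad \lambda=\max\{s-1,\,2s-3\}.
$$

Theorems 3.2 and 3.3 give

$$
\begin{aligned}
e_{N,k}&\asymp N^{-\frac sd(1-\theta^k)} &&(1\le k\le d-2),\\
e_{N,d-1}&=N^{-\frac sd(1-\theta^{d-1})+o(1)} &&(d\ge2),\\
e_{N,d}&=N^{-\frac sd(1-\theta_*\theta^{d-1})+o(1)} &&(d\ge3).
\end{aligned} \tag{1.4}
$$

Note that $\theta_*<\theta$. The gain at depth $d$ comes from groups of $d$ centers that are nearly coplanar with $x$. For $1<s\le2$ we have $M=d+1$, so (1.3) and (1.4) cover every depth when $d\ge3$.

The closest earlier upper bound is the $k$-step method of Wasilkowski and Woźniakowski [19], refined by Krieg [8]. For $L^2$-Sobolev classes, its error recursion gives the first exponent in (1.4) with $2s/(2s+d)$ in place of $\theta$. We borrow their doubly exponential choice of scales. Our first construction is a variant of multiscale residual correction [1], [13], and the variance reduction due to normalization goes back at least to Singer [15].

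We know of no earlier lower bound for the class (1.2) beyond $N^{-s/d}$. Ours is in the spirit of low-degree bounds in statistics [12], and uses hypercontractivity as in [10]. Its new ingredient is the identity (3.7), which controls an arbitrary denominator by the error.

We do not find the exact exponent for $d<k<M$, or for $k=d\le2$. There, Theorem 3.1 gives two-sided bounds. Methods that are nonlinear in $f$, choose bandwidths from the data, or divide separately at every center need not have the form (1.2).

Section 2 fixes notation and collects the tools. Section 3 gives the constructions, the lower bound and the main theorems. Section 4 compares the resulting orders with the simulations in [6].

## 2. Mathematical preliminaries

**Assumption 1.** The set $\Omega$ is compact and convex with nonempty interior. The measure $\mu$ has a density $\rho$ that is bounded above and away from zero on $\Omega$.

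This follows from the assumption made in [6]. Throughout, $N$ is large. Constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $\Omega,\mu,s,k,p$ and on fixed auxiliary choices. They never depend on $N$, $x$, $f$, or the kernels in (1.2).

Let $\Pi_m$ be the polynomials of degree at most $m$, so that $\dim\Pi_m=M$. Let $[g]_s$ be the largest $(s-m)$-Hölder constant of the derivatives of $g$ of order $m$. For $0<h\le1$, set

$$
\|g\|_{(h)}=\sum_{|\alpha|\le m}h^{|\alpha|}\|\partial^\alpha g\|_\infty+h^s[g]_s,\qquad \mathcal H^s=\{f:\|f\|_{(1)}\le1\}.
$$

On convex sets, Leibniz's rule gives $\|g_1g_2\|_{(h)}\lesssim\|g_1\|_{(h)}\|g_2\|_{(h)}$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|Z\|_{q,\mathbb P}=(\mathbb E|Z|^q)^{1/q}$.

Denote the numerator and denominator of (1.2) by $A_xf$ and $D_x$, and put

$$
\Lambda_xf=D_xf(x)-A_xf.
$$

Let $\mathcal E_Qf(x)=\min\{1,|\Lambda_xf/D_x|\}$, with the value $1$ if $D_x=0$. We define

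$$
e_{N,k}=\inf_{Q\text{ of depth }k}\ \sup_{f\in\mathcal H^s}\mathbb E\|\mathcal E_Qf\|_p. \tag{2.1}
$$

The truncation only strengthens lower bounds. For upper bounds, it amounts to clipping $Qf$ to $[-1,1]$, up to a factor of two.

We use two published inequalities. The first is hypercontractivity [11, Chapter 10]. Let $P$ be a multilinear polynomial of degree at most $r$ in independent two-valued random variables, each value having probability at least $\varpi>0$. Then, for $2\le q<\infty$,

$$
\|P\|_{q,\mathbb P}\le C(q,r,\varpi)\|P\|_{2,\mathbb P},\qquad 
\mathbb P\{|P|\ge\tfrac12\|P\|_{2,\mathbb P}\}\ge c(r,\varpi)>0. \tag{2.2}
$$

The probability bound follows from the case $q=4$ by the Paley–Zygmund inequality.

The second is the Remez inequality of Brudnyi and Ganzburg [2]. If $m\ge1$ and $g\in\Pi_m$ has $\sup_{\mathcal C}|g|=1$ on a convex body $\mathcal C$, then

$$
|\{t\in\mathcal C:|g(t)|\le r\}|\le4d\,r^{1/m}|\mathcal C|. \tag{2.3}
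$$

We also use the standard bound $\|Z\|_{q,\mathbb P}\lesssim\max\{1,\mathbb EZ\}$ for binomial variables.

**Lemma 2.1.** *Let $z_1,\dots,z_N$ be independent Bernoulli variables with mean $\varpi\in[c,1/2]$. Let $P(z)$ be multilinear of degree at most $k$, and write $\partial_T=\prod_{i\in T}\partial/\partial z_i$. Then $\sum_T\mathbb E(\partial_TP)^2\lesssim\mathbb EP^2$.*

*Proof.* Put $\sigma^2=\varpi(1-\varpi)$ and expand $P$ in the orthonormal system $\prod_{i\in S}(z_i-\varpi)/\sigma$. The sum equals $\sum_{|S|\le k}(1+\sigma^{-2})^{|S|}\widehat P(S)^2$. ∎

For the constructions, take $k$ disjoint batches of $\lfloor N/k\rfloor$ centers, with empirical measures $\mu_1,\dots,\mu_k$. Consider an integrand

$$
G^f(t)=b(t)f(x)-\sum_{j=1}^ka_j(t)f(t_j),\qquad t\in\Omega^k,
$$

whose bounded Borel coefficients also depend on $x$. It defines a quasi-interpolant of depth $k$ through

$$
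\Lambda_xf=\int G^f\,d\mu_1\cdots d\mu_k,\qquad D_x=\int b\,d\mu_1\cdots d\mu_k.
$$

For a function $G$ on $\Omega^k$ and $T\subset\{1,\dots,k\}$, let $G_T$ be its integral against $\mu$ in the variables outside $T$. Let $\nu_T$ count the tuples of centers, one from each batch in $T$, at which $G_T\ne0$. Put

$$
V_q(G)=\sum_{T\ne\emptyset}N^{-|T|}\|G_T\|_\infty\|\nu_T\|_{q,\mathbb P}^{1/2}.
$$

**Lemma 2.2.** *Let $\gamma,\gamma'>0$. Suppose that for each $q\ge2$, uniformly in $x\in\Omega$ and $f\in\mathcal H^s$,*

$$
|G^f_\emptyset|+V_q(G^f)\lesssim N^{-\gamma},\qquad |b_\emptyset|\gtrsim1,\qquad V_q(b)\lesssim N^{-\gamma'}.
$$

*Then $e_{N,k}\lesssim N^{-\gamma}$.*

*Proof.* We use Hoeffding's decomposition (see [4]):

$$
\int G\,d\mu_1\cdots d\mu_k=\sum_T\int G_T\prod_{j\in T}d(\mu_j-\mu).
$$

In each term, symmetrize one batch at a time and then apply (2.2) to the random signs. This bounds the $q$-norm of the sum over $T\ne\emptyset$ by $CV_q(G)$.

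Hence $\|\Lambda_xf\|_{p,\mathbb P}\lesssim N^{-\gamma}$. Also, $\mathbb P\{|D_x|<|b_\emptyset|/2\}\lesssim N^{-q\gamma'}$ for every $q$. Taking $q$ large gives $\mathbb E\,\mathcal E_Qf(x)^p\lesssim N^{-p\gamma}$. Integrate over $x$ and use Jensen's inequality. ∎

## 3. The main results

We work with scales $h_1<\dots<h_k<h_{k+1}=1$ and the local sample sizes $n_j=Nh_j^d$. For $s>1$, we call level $j$ *balanced* if

$$
(h_{j+1}/h_j)^{2s-2}=n_j,\qquad\text{equivalently}\qquad n_j=n_{j+1}^{\theta}. \tag{3.1}
$$

If all $k$ levels are balanced, then $h_1^s=N^{-\frac sd(1-\theta^k)}$.

### 3.1. Three quasi-interpolants

Let $\omega\ge0$ be a nonzero smooth function supported in the interior of $\Omega$. Let $P_1,\dots,P_M$ be an orthonormal basis of $\Pi_m$ for the weight $\omega$. For $u\in\Omega$ and $h\le1$, define

$$
K_h(u,t)=h^{-d}\omega(y)\sum_{l=1}^MP_l(u)P_l(y),\qquad y=u+\frac{t-u}{h}.
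$$

By convexity, $K_h(u,\cdot)$ is supported in $\Omega\cap B(u,h\operatorname{diam}\Omega)$. Moreover, $|\partial_u^\alpha K_h|\lesssim h^{-d-|\alpha|}$, and the operator $K_hg=\int_\Omega K_h(\cdot,t)g(t)\,dt$ reproduces $\Pi_m$.

Take $v=1/\rho$. If $\|\rho\|_{(1)}<\infty$, we may instead take $v=1$, and then no knowledge of $\mu$ is needed. Put

$$
\ell_{j,t}g(u)=K_{h_j}(u,t)v(t)\big(g(u)-g(t)\big),
$$

$$
L_j=\int\ell_{j,t}\,d\mu_j(t),\qquad r_j(x)=\int K_{h_j}(x,t)v(t)\,d\mu_j(t).
$$

Our first quasi-interpolant is

$$
Qf(x)=f(x)-\frac{(L_1L_2\cdots L_kf)(x)}{r_1(x)\cdots r_k(x)}. \tag{3.2}
$$

The terms containing $f(x)$ cancel, so (3.2) uses only the data and has depth $k$. For $k=1$ it is a Shepard quotient like (1.1).

**Lemma 3.1.** *Let $s>1$ and $k\ge1$. With all levels balanced, (3.2) gives $e_{N,k}\lesssim N^{-\frac sd(1-\theta^k)}$.*

*Proof.* Write $h=h_j$, $H=h_{j+1}$, $\varrho=v\rho$ and $\bar L_j=\int\ell_{j,t}\,d\mu(t)$. Subtracting the Taylor polynomial of $g$ at the evaluation point shows that

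$$
|\partial^\alpha(g-K_hg)|\lesssim h^{s-|\alpha|}[g]_s\quad(|\alpha|\le m),\qquad 
|\partial^\alpha K_hg|\lesssim h^{s-m-1}[g]_s\quad(|\alpha|=m+1).
$$

Treating pairs of points at distance below and above $h$ separately, we obtain $\|g-K_hg\|_{(h)}\lesssim h^s[g]_s$. Since

$$
\bar L_jg=\big(g\varrho-K_h(g\varrho)\big)-g\,(\varrho-K_h\varrho),
$$

it follows that

$$
\|\bar L_jg\|_{(h)}\lesssim(h/H)^s\|g\|_{(H)}.
$$

On $\Omega\cap B(t,2h\operatorname{diam}\Omega)$, the function $g-g(t)$ has $(h)$-norm at most $C(h/H)\|g\|_{(H)}$. Hence, by (3.1),

$$
\|\ell_{j,t}g\|_{(h)}\lesssim h^{-d}(h/H)\|g\|_{(H)}=Nn_j^{-1/2}(h/H)^s\|g\|_{(H)}.
$$

The integrand of (3.2) is $G^f(t)=\ell_{1,t_1}\cdots\ell_{k,t_k}f(x)$, and $b(t)=\prod_jK_{h_j}(x,t_j)v(t_j)$. Integrating out $t_j$ replaces $\ell_{j,t_j}$ by $\bar L_j$. For every $T$, we therefore have

$$
|G_T^f|\lesssim h_1^s\prod_{j\in T}Nn_j^{-1/2},\qquad 
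|b_T|\lesssim\prod_{j\in T}Nn_j^{-1},\qquad 
\|\nu_T\|_{q,\mathbb P}\lesssim\prod_{j\in T}n_j. \tag{3.3}
$$

The last bound holds because $|t_j-x|\lesssim h_j$ on the support.

Thus $|G^f_\emptyset|+V_q(G^f)\lesssim h_1^s$ and $V_q(b)\lesssim n_1^{-1/2}$. Finally, $b_\emptyset=\prod_jK_{h_j}\varrho(x)\gtrsim1$, so Lemma 2.2 applies. ∎

At depth $d$ we can do better, by working in thin slabs through $x$.

**Lemma 3.2.** *Let $s>1$ and $d\ge3$. Then $e_{N,d}\lesssim N^{-\frac sd(1-\theta_*\theta^{d-1})}$.*

*Proof.* Take $n_d=N^{\theta_*}$ and balance the levels $j<d$. Then $n_d=h_d^{-\lambda}$, and the claimed bound is $h_1^s$. Put $\sigma=\min\{s,2\}$ and $\delta=h_d^{\sigma-1}$. Since $\lambda=2s-1-\sigma$,

$$
\delta n_d\ge1,\qquad \delta/n_d=h_d^{2s-2},\qquad h_1h_j^{s-1}=h_1^s(n_1\cdots n_{j-1})^{1/2}\quad(j\le d). \tag{3.4}
$$

*Step 1: the weights.* For $y\in\mathbb R^d$, let $y'$ denote its first $d-1$ coordinates. Fix small cubes $B_1,\dots,B_d\subset[0,1/d]^d$ such that vectors $y'$ taken from any $d-1$ different cubes have determinant bounded away from zero.

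Let $y_0=0$, and let $y_1,\dots,y_d$ be independent, with $y_j$ uniform on $h_jB_j$. Write $\mathbb E_j$ for expectation over $y_j$. Let $\mathcal K_j$ be the reproducing kernel of $\Pi_{2^{d-j}m}$ for the law of $y_j$. Define polynomials in $u$ by

$$
\Phi_d(u)=\mathcal K_d(u,y_d),\qquad 
\Phi_j(u)=\frac{\partial\mathcal K_j}{\partial u_j}(u,y_j)\big(\Phi_{j+1}(u)-\Phi_{j+1}(y_j)\big)\quad(j<d).
$$

Set $w=\Phi_1(0)$. For a function $F$, put

$$
\Delta F=\det\big[\,1,\ y_i',\ F(y_i)\,\big]_{i=0}^d=\sum_{i=0}^d\Delta_iF(y_i).
$$

We claim three properties.

(a) $|w\Delta_i|\lesssim h_1/h_i$ for $i\ge1$, and $|w\Delta_0|\lesssim1$.

(b) $\mathbb E_j[wP(y_j)]=0$ whenever $P\in\Pi_m$ vanishes at $y_0,\dots,y_{j-1}$. Here $P$ may depend on all $y_i$ with $i\ne j$.

(c) $\mathbb E[w\Delta_0]=\pm1$.

For (a), scaling, Markov's inequality for polynomials and downward induction give $|\Phi_j(u)|\lesssim\prod_{l=j+1}^dh_l^{-1}$ for $|u|\le h_j$. Also, $|\Delta_i|\lesssim h_1\cdots h_d/h_i$ for $i\ge1$, and $\sum_{i=0}^d\Delta_i=0$.

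For (b), note that $w$ is a linear combination of the $\Phi_j(u)$ with $u\in\{y_0,\dots,y_{j-1}\}$, whose coefficients do not involve $y_j$. If $j=d$, then $\mathbb E_d[\Phi_d(u)P(y_d)]=P(u)=0$. If $j<d$, the corresponding expectation is the $j$th partial derivative at $u$ of

$$
y\mapsto\big(\Phi_{j+1}(u)-\Phi_{j+1}(y)\big)P(y).
$$

Indeed, this polynomial has degree at most $2^{d-j}m$. Both of its factors vanish at $u$, so the derivative is zero.

For (c), note that $\Delta_0=\pm\det[1,y_i']_{i=1}^d$. Multiply this determinant by $\Phi_j(u)$ and average over $y_j,\dots,y_d$. The effect is to replace its last rows by

$$
(0,e_j),\ \dots,\ (0,e_{d-1}),\ (1,u').
$$

This follows by downward induction, since the term with $\Phi_{j+1}(y_j)$ has two equal rows. Taking $j=1$ and $u=0$ proves (c).

*Step 2: random slabs.* Let $U$ have columns $Z_l-x$, where $Z_1,\dots,Z_d$ are independent and uniform on $\Omega$, conditioned on $|\det U|\ge c_0$. For a small fixed $c_0$, the conditioning event has probability at least $1/2$ for all $x$. Thus $U$ has a bounded density, and $U$ and $U^{-1}$ are bounded. Take $U$ independent of the $y_j$, and put

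$$
U_\delta=U\operatorname{diag}(1,\dots,1,\delta),\qquad t_j=x+U_\delta y_j,\qquad F(y)=f(x+U_\delta y).
$$

By convexity, $t_j\in\Omega$. Also $|t_j-x|\lesssim h_j$.

Let $\zeta_T$ be the density of $(t_j)_{j\in T}$, and $\zeta$ that of $(t_1,\dots,t_d)$. Then

$$
\zeta_T\lesssim\prod_{j\in T}h_j^{-d}\quad(|T|<d),\qquad \zeta\lesssim\delta^{-1}\prod_{j=1}^dh_j^{-d}. \tag{3.5}
$$

For the first bound, fix the $y_j$. The vectors $\operatorname{diag}(1,\dots,1,\delta)y_j/h_j$, $j\in T$, extend to the columns of a bounded matrix $O$ with bounded inverse. The matrix $UO$ has bounded density and bounded support, and so do its marginals. For the second bound, $t_d$ has density $O(\delta^{-1}h_d^{-d})$ given $U,y_1,\dots,y_{d-1}$.

Furthermore, $y_d'/h_d$ is a bounded linear combination of the $y_j'/h_j$, $j<d$. Hence $t_d$ lies within $C\delta h_d$ of the hyperplane through $x,t_1,\dots,t_{d-1}$.

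*Step 3: the estimates.* With $t_0=x$, define

$$
G^f(t)=\frac{\zeta(t)}{\rho(t_1)\cdots\rho(t_d)}\sum_{i=0}^d\mathbb E[w\Delta_i\mid t_1,\dots,t_d]\,f(t_i).
$$

By (c), $|b_\emptyset|=1$. Moreover, $G_T^f$ equals $\mathbb E[w\Delta F\mid (t_j)_{j\in T}]$ multiplied by $\zeta_T/\prod_{j\in T}\rho(t_j)$.

Let $|T|<d$, and let $j$ be the first index outside $T$. Write $F=P+R$, where $P\in\Pi_m$ and $|R(y)|\lesssim|y|^s$. As functions of $y_j$, both $\Delta P$ and the $\Delta_i$ with $i>j$ satisfy the hypothesis of (b). Therefore

$$
|\mathbb E_j[w\Delta F]|\le\sum_{i=1}^j\mathbb E_j|w\Delta_iR(y_i)|\lesssim h_1h_j^{s-1}.
$$

Together with (a), (3.4) and (3.5), this proves (3.3) for such $T$.

Now let $|T|=d$. Up to an affine function of $y'$, which $\Delta$ annihilates, $F(y)=O(\delta|y|+|y|^\sigma)$. So (a) gives $|w\Delta F|\lesssim h_1\delta$.

Given the other variables, $t_d$ is confined to a set of volume $O(\delta h_d^d)$. Conditioning on the first $d-1$ batches, and using Minkowski's inequality and $\delta n_d\ge1$, we get $\|\nu_T\|_{q,\mathbb P}\lesssim\delta n_1\cdots n_d$. By (3.4) and (3.5), the contributions of $T$ to $V_q(G^f)$ and $V_q(b)$ are at most constant multiples of

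$$
h_1\delta^{1/2}(n_1\cdots n_d)^{-1/2}=h_1^s
\qquad\text{and}\qquad
(\delta n_1\cdots n_d)^{-1/2}\le n_1^{-1/2}.
$$

Lemma 2.2 completes the proof. ∎

The third quasi-interpolant is a multinode Shepard formula in the sense of [5]. Its order is the known optimal one (cf. [9]). We need only check that depth $M$ suffices.

**Lemma 3.3.** *For every $s>0$ and $d\ge1$, we have $e_{N,M}\lesssim N^{-s/d}$.*

*Proof.* Almost surely, every set of $M$ centers is unisolvent for $\Pi_m$. For $|S|=M$, let $I_Sf=\sum_{i\in S}l_{S,i}f(X_i)$ be the interpolant, and put

$$
E_S=\sum_{i\in S}|l_{S,i}(x)|\,|X_i-x|^s.
$$

Taylor's formula gives $|I_Sf(x)-f(x)|\lesssim E_S$. For $x$ other than a center, define

$$
Qf(x)=\frac{\sum_SE_S^{-\beta}I_Sf(x)}{\sum_SE_S^{-\beta}},\qquad\beta=M\log N.
$$

Hölder's inequality yields

$$
|Qf(x)-f(x)|\lesssim N^{M/\beta}\Big(\sum_SE_S^{-\beta}\Big)^{-1/\beta}\le e\min_SE_S.
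$$

Fix disjoint balls $O_1,\dots,O_M\subset\Omega$ such that every choice of one point from each is unisolvent, with Lagrange polynomials uniformly bounded on $\Omega$. For $h\le1$, the balls $x+h(O_l-x)$ lie in $\Omega$. If each contains a center, then $\min_SE_S\lesssim h^s$. Hence

$$
\mathbb P\{\mathcal E_Qf(x)>Ch^s\}\le Me^{-cNh^d}.
$$

Integrating this tail bound gives $\mathbb E\,\mathcal E_Qf(x)^p\lesssim N^{-sp/d}$. ∎

### 3.2. A lower bound for arbitrary kernels

The classical lower bound uses one function that vanishes at all the centers. We use a family of functions instead, each adapted to an ordered group of at most $k$ centers.

Assume that $4h_j\le h_{j+1}$ for all $j$. Fix a ball $\Omega_0\subset\Omega$ and a constant $a\in(0,1)$, and for $x\in\Omega_0$ set

$$
\mathcal C_j=\{t:|t-x|_\infty\le4ah_j\}.
$$

We choose $\Omega_0$ and $a$ so that $\mathcal C_{k+1}\subset\Omega$ and $\varpi:=\mu(\mathcal C_{k+1})\le1/2$. Note that $\varpi\gtrsim1$. Let $Y_1,\dots,Y_N$ be independent with law $\mu$ conditioned on $\mathcal C_{k+1}$.

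A *chain* of length $j\in\{0,\dots,k\}$ is a tuple $\pi=(i_1,\dots,i_j)$ of distinct indices such that $t_l:=Y_{i_l}\in\mathcal C_l$ for each $l$. Fix a degree $J$. A *test family* assigns to each chain a polynomial $P_\pi\in\Pi_J$, with $P_\emptyset=1$ and, for $j\ge1$,

$$
P_\pi(t_j)=1,\qquad P_\pi(x)=P_\pi(t_1)=\dots=P_\pi(t_{j-1})=0.
$$

The family may depend on all the $Y_i$. Write $\|P_\pi\|=\sup_{\mathcal C_{j+1}}|P_\pi|$. The *cost* of the family is

$$
W=\sum_{j=0}^k\ \sum_{|\pi|=j}h_{j+1}^{-2s}\,\|P_\pi\|^2\prod_{l=1}^{j}P_{(i_1,\dots,i_{l-1})}(t_l)^2. \tag{3.6}
$$

**Lemma 3.4.** *Let $\Gamma\ge1$. Suppose that for each $x\in\Omega_0$, with probability at least $1/2$, there is a test family with $W\le\Gamma$. Then for every $Q$ of depth $k$ there is an $f\in\mathcal H^s$ such that*

$$
\mathbb P\{\|\mathcal E_Qf\|_p\ge c\,\Gamma^{-1/2}\}\ge c.
$$

*In particular, $e_{N,k}\gtrsim\Gamma^{-1/2}$.*

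*Proof. Step 1: a random target.* Let $0\le\chi\le1$ be smooth, equal to one on $[-2,2]^d$ and supported in $[-3,3]^d$. For $1\le j\le k+1$, $\nu\in\mathbb Z^d$ and $|\alpha|\le J$, put

$$
\phi_{j,\nu,\alpha}(t)=h_j^s\chi(u)u^\alpha,\qquad u=\frac{t}{ah_j}-\nu.
$$

With independent random signs $\xi$, let $f_\xi=c\sum\xi_{j,\nu,\alpha}\phi_{j,\nu,\alpha}$. At each scale the supports have bounded overlap. So $f_\xi\in\mathcal H^s$ if $c$ is a small constant. This function does not depend on $x$.

Now fix $x\in\Omega_0$. Let $\nu(j)=\lfloor x/(ah_j)\rfloor$ and $\chi_j(t)=\chi(t/(ah_j)-\nu(j))$. Then $\chi_j$ is supported in $\mathcal C_j$. It equals one at $x$ and, for $j\ge2$, on $\mathcal C_{j-1}$.

For a chain of length $j$, put $\varphi_\pi=\chi_{j+1}P_\pi$. This is a linear combination of the $\phi_{j+1,\nu(j+1),\alpha}$ with coefficients $O(h_{j+1}^{-s}\|P_\pi\|)$.

*Step 2: reduction to polynomials.* Let $Y_i'$ have law $\mu$ conditioned on $\Omega\setminus\mathcal C_{k+1}$, and let $z_i$ be Bernoulli with mean $\varpi$, all independently. We realize the centers as $X_i=Y_i$ if $z_i=1$, and $X_i=Y_i'$ otherwise.

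Condition on all $Y_i$ and $Y_i'$, and suppose that $W\le\Gamma$. A term of (1.2) indexed by $S$ now depends only on $(z_i)_{i\in S}$. Hence $D=D_x$ and $\Lambda g=\Lambda_xg$ are multilinear polynomials in $z$ of degree at most $k$. If $g$ is supported in $\mathcal C_{k+1}$, then

$$
\Lambda g=D\,g(x)-\sum_iz_ia_i\,g(Y_i),
$$

where $a_i$ has degree at most $k-1$ and does not involve $z_i$.

*Step 3: an identity for the denominator.* Write $\partial_\pi=\partial_{z_{i_1}}\cdots\partial_{z_{i_j}}$. Put $u_\emptyset=-D$ and $u_\pi=\partial_{(i_1,\dots,i_{j-1})}a_{i_j}$. The interpolation conditions on $P_\pi$ give

$$
\partial_\pi\Lambda\varphi_\pi=-u_\pi-\sum_iz_i\varphi_\pi(Y_i)\,u_{\pi i}.
$$

The sum is over those $i$ for which the extension $\pi i$ is a chain. For $j=k$ it is empty, in agreement with $\partial_\pi a_i=0$.

Define $c_\emptyset=1$ and $c_{\pi i}=-c_\pi z_i\varphi_\pi(Y_i)$. Let $\Sigma_j=\sum_{|\pi|=j}c_\pi u_\pi$, and $\Sigma_{k+1}=0$. Then

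$$
\sum_{|\pi|=j}c_\pi\,\partial_\pi\Lambda\varphi_\pi=\Sigma_{j+1}-\Sigma_j.
$$

Since $\Sigma_0=-D$, summation over $j$ yields

$$
D=\sum_\pi c_\pi\,\partial_\pi\Lambda\varphi_\pi. \tag{3.7}
$$

*Step 4: conclusion.* The factor $c_\pi^2$ is at most the product in (3.6). By Step 1 and the Cauchy–Schwarz inequality,

$$
D^2\lesssim W\sum_{j=0}^k\sum_\alpha\sum_{|\pi|=j}\big(\partial_\pi\Lambda\phi_{j+1,\nu(j+1),\alpha}\big)^2.
$$

Each set of indices carries at most $k!$ chains. Lemma 2.1 and the orthogonality of the signs therefore give

$$
\mathbb E_zD^2\lesssim\Gamma\sum_{j,\nu,\alpha}\mathbb E_z(\Lambda\phi_{j,\nu,\alpha})^2\lesssim\Gamma\,\mathbb E_{z,\xi}(\Lambda f_\xi)^2.
$$

If $D\equiv0$, the error is one. Otherwise, note that $\Lambda f_\xi$ is multilinear of degree at most $k+1$ in $(z,\xi)$. By (2.2), its modulus is at least half its $2$-norm with probability at least some $c_1>0$. By Chebyshev's inequality, $D^2\le(2/c_1)\mathbb E_zD^2$ outside an event of probability $c_1/2$.

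Removing the conditioning, we find that

$$
\mathbb P\{\mathcal E_Qf_\xi(x)\ge c\,\Gamma^{-1/2}\}\ge c_1/4\qquad(x\in\Omega_0).
$$

By Fubini's theorem, for some fixed $\xi$ the set of $x\in\Omega_0$ with this error has expected measure at least $c_1|\Omega_0|/4$. Its measure is then at least $c_1|\Omega_0|/8$ with probability at least $c_1/8$. This proves the lemma. ∎

### 3.3. Optimal convergence orders

It remains to find test families of small cost. In each proof below, we bound the expectation of $W$ on an event of probability $1-o(1)$. Markov's inequality then verifies the hypothesis of Lemma 3.4. We repeatedly use the fact that the term of (3.6) belonging to $\pi$ is at most

$$
h_{j+1}^{-2s}\prod_{l=1}^j\|P_{(i_1,\dots,i_l)}\|^2. \tag{3.8}
$$

**Theorem 3.1.** *Let $s>0$ and $d\ge1$. If $k\ge M$, then $e_{N,k}\asymp N^{-s/d}$. If $1\le k<M$, then*

$$
N^{-\frac sd(1-\kappa^k)}\lesssim e_{N,k}\lesssim N^{-\frac sd(1-\theta^k)},\qquad \kappa=\frac{s-m}{s-m+(6m+1)d}.
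$$

*Proof.* Note that $M>1$ forces $s>1$. The upper bounds are therefore Lemmas 3.1 and 3.3.

The bound $e_{N,k}\gtrsim N^{-s/d}$ is classical. Put random signs on $2N$ disjoint bumps of width $cN^{-1/d}$ and height $c'N^{-s/d}$. At least $N$ bumps contain no center, and their signs do not affect $Qf$.

Now let $k<M$, and take $n_j=N^{\kappa^{k+1-j}}$. Since $\kappa\le1/2$, we have $n_1\cdots n_j\le n_j^2$. So the expected number of chains of length $j\ge1$ is $O(n_j^2)$.

For such a chain, the points $x,t_1,\dots,t_{j-1}$ impose $j<M$ conditions on $\Pi_m$. Choose, measurably in these points, a polynomial $g\in\Pi_m$ that vanishes at them and has $\sup_{\mathcal C_j}|g|=1$. Set $P_\pi=g/g(t_j)$.

By (2.3), the expected number of chains of length $j$ with $|g(t_j)|\le n_j^{-3m}$ is $O(n_j^{-1})$. With probability $1-o(1)$, all nonempty chains thus satisfy

$$
\|P_\pi\|\lesssim n_j^{3m}(h_{j+1}/h_j)^m.
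$$

On this event, (3.8) bounds the expected contribution of length $j$ by a constant times

$$
h_1^{-2s}\,n_j^{12m+2}\,(h_1/h_{j+1})^{2(s-m)}.
$$

The choice of $\kappa$ gives $(h_j/h_{j+1})^{2(s-m)}=n_j^{-12m-2}$, so this is at most $h_1^{-2s}$. The empty chain also contributes $h_1^{-2s}$. Lemma 3.4 yields $e_{N,k}\gtrsim h_1^s$, as claimed. ∎

For $k<d$, affine test polynomials give the sharp exponent.

**Theorem 3.2.** *Let $s>1$. If $1\le k\le d-2$, then*

$$
e_{N,k}\asymp N^{-\frac sd(1-\theta^k)}.
$$

*If $k=d-1\ge1$, the same bounds hold with an additional factor $(\log N)^{-1/2}$ in the lower bound.*

*Proof.* The upper bound is Lemma 3.1. For the lower bound, balance all levels. Let $H_l$ be the affine hull of $x,t_1,\dots,t_{l-1}$, and put $\tau_l=\operatorname{dist}(t_l,H_l)$.

For a chain of length $j\ge1$, let $P_\pi$ be the affine function that vanishes on $H_j$, equals one at $t_j$, and has gradient of length $1/\tau_j$. Then $\|P_\pi\|\lesssim h_{j+1}/\tau_j$.

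Fix a tuple of distinct indices and condition on $t_1,\dots,t_{l-1}$. As $H_l$ has dimension $l-1$,

$$
\mathbb P\{t_l\in\mathcal C_l,\ \tau_l\le r\}\lesssim h_l^{l-1}r^{d-l+1}. \tag{3.9}
$$

For $l\le d-2$ the power of $r$ exceeds two, so $\mathbb E[\tau_l^{-2};\,t_l\in\mathcal C_l]\lesssim h_l^{d-2}$.

We integrate (3.8) over $t_j,\dots,t_1$ in turn and sum over at most $N^j$ tuples. By (3.1), the expected contribution of length $j\le d-2$ is at most a constant times

$$
h_{j+1}^{-2s}\prod_{l=1}^jn_l\Big(\frac{h_{l+1}}{h_l}\Big)^2
=h_{j+1}^{-2s}\Big(\frac{h_{j+1}}{h_1}\Big)^{2s}=h_1^{-2s}. \tag{3.10}
$$

For $l=d-1$ the power of $r$ is two. By a union bound, all chains of this length have $\tau_{d-1}\ge N^{-d}$ with probability $1-o(1)$. Under this restriction the same computation holds with an extra factor $\log N$. Lemma 3.4 gives both assertions. ∎

**Theorem 3.3.** *Let $s>1$ and $d\ge3$. For every $\epsilon>0$,*

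$$
N^{-\frac sd(1-\theta_*\theta^{d-1})-\epsilon}\lesssim e_{N,d}\lesssim N^{-\frac sd(1-\theta_*\theta^{d-1})}.
$$

*Proof.* The upper bound is Lemma 3.2. We use the scales of that lemma, and start from the affine polynomials and the restriction $\tau_{d-1}\ge N^{-d}$ of the preceding proof. By (3.10), the first $d-1$ factors of the product in (3.8) contribute $O((h_d/h_1)^{2s}\log N)$ after integration and summation.

*Case $s\ge2$.* Here $n_d=h_d^{3-2s}$. For a chain of length $d$, take orthonormal coordinates $y=(y_1,\dots,y_d)$ centered at $x$, with $H_d=\{y_d=0\}$. Some linear function on $H_d$ agrees with $|y'|^2$ at $t_1,\dots,t_{d-1}$. After a rotation within $H_d$, there is thus a number $b\ge0$ for which

$$
g(y')=\frac{|y'|^2-by_1}{1+b}
$$

vanishes at $x,t_1,\dots,t_{d-1}$.

Let $\tau$ be the value of $\max\{|y_d|,|g(y')|\}$ at $t_d$. Normalizing whichever of $y_d$ and $g$ attains this maximum gives an admissible $P_\pi$ with $\|P_\pi\|\lesssim1/\tau$.

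The set $\{|y'|\le Ch_d,\ |g|\le r\}$ has measure $O(rh_d^{d-3})$, uniformly in $b$. For bounded $b$, its sections in the $(y_1,y_2)$-plane lie in discs or annuli of area $O(r)$. For large $b$, we have $|\partial_1g|\ge1/2$ on the ball. Hence

$$
\mathbb P\{t_d\in\mathcal C_d,\ \tau\le r\mid t_1,\dots,t_{d-1}\}\lesssim h_d^{d-3}r^2.
$$

Restricting to $\tau\ge N^{-d}$ as before, the expected contribution of length $d$ is at most

$$
C(h_d/h_1)^{2s}\,n_dh_d^{-3}\log^2N=Ch_1^{-2s}\log^2N.
$$

Shorter chains contribute $O(h_1^{-2s}\log N)$.

*Case $1<s<2$.* Here $n_d=h_d^{1-s}$. Put $\eta=N^{-\epsilon}/n_d$. Given a chain $\pi$ of length $d-1$, call an index $i\notin\pi$ *flat* if $Y_i\in\mathcal C_d$ and $\operatorname{dist}(Y_i,H_d)\le\eta h_d$.

Given the points of $\pi$, the indices are flat independently, each with probability $O(N^{-1-\epsilon})$. So, with probability $1-o(1)$, every such chain has fewer than $J=\lceil d/\epsilon\rceil$ flat indices. Multiply its affine polynomial $P_\pi(t)$ by

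$$
\prod_{i\text{ flat}}\frac{\langle Y_i-t,\ Y_i-t_{d-1}\rangle}{|Y_i-t_{d-1}|^2}.
$$

The result is admissible, has degree at most $J$, and vanishes at every flat $Y_i$. The quantity $\|P_\pi\|^2$ grows by at most the factor

$$
Z=\prod_{i\text{ flat}}\frac{Ch_d^2}{|Y_i-t_{d-1}|^2}.
$$

Since $d\ge3$, the integral of $|y|^{-2}$ over $\{|y|\le C,\ |y_d|\le\eta\}$ is $O(\eta\log(1/\eta))$. By independence,

$$
\mathbb E[Z\mid t_1,\dots,t_{d-1}]\le\big(1+Ch_d^d\,\eta\log(1/\eta)\big)^N\lesssim1.
$$

Thus the chains of length less than $d$ still contribute $O(h_1^{-2s}\log N)$.

For a chain $\pi i$ of length $d$, use the affine polynomial. If $i$ is flat, its term in (3.6) is zero. Otherwise $\tau_d>\eta h_d$, and $Z$ equals the product over the indices other than $i$. Given the points of $\pi$, that product is independent of $Y_i$ and has bounded mean. By (3.9),

$$
\mathbb E[\tau_d^{-2};\,t_d\in\mathcal C_d,\ \tau_d>\eta h_d]\lesssim h_d^{d-2}/\eta.
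$$

The expected contribution of length $d$ is therefore at most

$$
C(h_d/h_1)^{2s}\,n_dh_d^{-2}\eta^{-1}\log N=Ch_1^{-2s}N^\epsilon\log N.
$$

In both cases, Lemma 3.4 gives $e_{N,d}\gtrsim N^{-\epsilon}h_1^s$. ∎

## 4. Comparison with numerical simulations

At depth one, the best exponent for $s>1$ and $d\ge2$ is $s/(2s+d-2)$. A standard bias–variance computation, as in [15], shows that (1.1) already attains it in $L^1$ when $s\le2$.

**Proposition 4.1.** *Let $1<s\le2$, and let $\rho$ be Lipschitz. Let $\psi\ge0$ be bounded, even and bounded away from zero near the origin, with $\int|z|^2\psi(z)\,dz<\infty$. If $h\asymp N^{-1/(2s+d-2)}$, then*

$$
\sup_{f\in\mathcal H^s}\mathbb E\|\mathcal E_{Q_h^r}f\|_1\lesssim N^{-s/(2s+d-2)}.
$$

*Proof.* Divide both sums in (1.1) by $N$. Convexity gives $\mathbb ED_x\gtrsim1$, and Bernstein's inequality gives $\mathbb P\{D_x<\mathbb ED_x/2\}\le e^{-cNh^d}$. Next, $\operatorname{Var}\Lambda_xf\lesssim h^2/(Nh^d)\asymp h^{2s}$, and

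$$
\mathbb E\Lambda_xf=\rho(x)\nabla f(x)\cdot\int_\Omega\psi_h(x-t)(x-t)\,dt+O(h^s).
$$

The same integral over $\mathbb R^d$ vanishes. Its $L^1(\Omega)$-norm is therefore at most

$$
\int\psi_h(z)\,|z|\,|\Omega\setminus(\Omega+z)|\,dz\lesssim h^2.
$$

The total error is $O(h^s)$. ∎

The following table lists the best exponents for $s=2$, computed from Theorems 3.1–3.3.

| $d$ | $k=1$ | $k=2$ | $k=3$ | $k\ge d+1$ |
|---|---|---|---|---|
| 3 | 0.4000 | 0.5600 | 0.6400 | 0.6667 |
| 11 | 0.1538 | 0.1775 | 0.1812 | 0.1818 |

We have run no new simulations. Those in [6, Table 1] use $h\asymp N^{-1/(d+2)}$, which is the bandwidth of Proposition 4.1 for $s=2$. For the Gaussian kernel in dimensions $3$ and $11$, they report $L^1$-orders $0.32$ and $0.16$, against predicted values $0.20$ and $0.07$. The column $k=1$ suggests an explanation for this excess. The comparison is only indicative, since those samples are small and the eleven-dimensional target is not smooth up to the boundary.

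## References

[1] A. Abas and N. Sharon, *Bias reduction by multiscale quasi-interpolation for scalar- and manifold-valued functions*, arXiv:2507.06707.

[2] Yu. Brudnyi and M. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR-Izv. 7 (1973).

[3] M. Buhmann and J. Jäger, *Quasi-Interpolation*, Cambridge University Press, 2022.

[4] V. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.

[5] F. Dell'Accio and F. Di Tommaso, *Rate of convergence of multinode Shepard operators*, Dolomites Res. Notes Approx. 12 (2019).

[6] W. Gao, L. Hu, X. Sun and X. Zhou, *Quasi-interpolation with random sampling centers*, arXiv:2512.19988.

[7] W. Gao, X. Sun, Z. Wu and X. Zhou, *Multivariate Monte Carlo approximation based on scattered data*, SIAM J. Sci. Comput. 42 (2020).

[8] D. Krieg, *Optimal Monte Carlo methods for $L^2$-approximation*, arXiv:1705.04567.

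[9] D. Krieg and M. Sonnleitner, *Random points are optimal for the approximation of Sobolev functions*, arXiv:2009.11275.

[10] D. Kunisky, A. Wein and A. Bandeira, *Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio*, arXiv:1907.11636.

[11] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[12] T. Schramm and A. Wein, *Computational barriers to estimation from low-degree polynomials*, Ann. Statist. 50 (2022).

[13] N. Sharon, R. Sherbu Cohen and H. Wendland, *On multiscale quasi-interpolation of scattered scalar- and manifold-valued functions*, SIAM J. Sci. Comput. 45 (2023).

[14] D. Shepard, *A two-dimensional interpolation function for irregularly-spaced data*, Proc. 23rd ACM National Conference, 1968.

[15] A. Singer, *From graph to manifold Laplacian: the convergence rate*, Appl. Comput. Harmon. Anal. 21 (2006).

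[16] Z. Sun, *Weight-adapted ANOVA kernels for high-dimensional periodic approximation*, arXiv:2610.19409.

[17] Z. Sun, M. Lv and X. Sun, *Monte Carlo quasi-interpolation of spherical data*, arXiv:2510.12027.

[18] S. Tapiro-Moshe, Y. Aizenbud and B. Sober, *Moving least squares without quasi-uniformity: a stochastic approach*, arXiv:2601.13782.

[19] G. Wasilkowski and H. Woźniakowski, *The power of standard information for multivariate approximation in the randomized setting*, Math. Comp. 76 (2007).
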